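# Certifying the True Risk of Decisions in Rehearsal Learning without Knowing the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning recommends decisions that steer an outcome into a desired set, and attaches a probably approximately correct (PAC) bound to each. That bound concerns the success probability averaged over a posterior, and it can miss the true success probability almost always. In this paper, we give a PAC bound for the *true* probability. It holds simultaneously for all rounds, contexts, alterations and desired sets, under arbitrary adaptive decisions. For linear structural rehearsal models with bounded cliques, its total width over $T$ rounds is $\tilde O(\sqrt T)$ times a polynomial in the number of variables. The rehearsal graph and the generation order are unknown, and no faithfulness, gap or identifiability condition is needed. We also obtain a regret bound, a convex version that never searches over graphs, and lower bounds. For directed graphs with high-dimensional contexts, the upper and lower bounds match up to logarithms.

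## 1 Introduction

When a predictor warns of a bad outcome, a decision-maker wants an action that prevents it and a reliable statement of how likely the action is to work. Qin, Wang and Zhou [1] formalized this as the problem of avoiding undesired future (AUF). In each round an agent observes a context, alters some intermediate variables, and hopes that the outcome $\mathbf Y$ lands in a set $\mathcal S$. The variables follow an unknown structural rehearsal model (SRM), over which the agent keeps a posterior.

Their PAC bound [1, Thm. 7] fixes a round, a context and an alteration. From $n$ posterior samples it gives an interval of half-width at most $\sqrt{\ln(2/\delta)/2n}$ for the posterior success probability. It thus controls simulation error, while the error of the posterior itself is left open. Replacing it by the exact binomial interval [2, 3] does not change this.

Controlling the second error is difficult for three reasons. The data are collected adaptively. There are exponentially many sets of variables to alter, so the current set may never have been tried. Finally, graphs with different generation orders can explain all past rounds equally well and disagree on the next one. We show that such disagreements cannot be frequent, even if the graph is never identified. Our contributions are as follows, where $N$ counts the intermediate and outcome variables and $d$ counts all variables.

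1. **True Risk Quantification.** For any SRM, we give intervals that contain both the posterior and the true success probability, for all rounds and decisions at once.
2. **Width without a Graph.** For linear SRMs with cliques of size at most $c$, the squared widths sum to $\tilde O(N^{c+1}d(d+N^2))$. This gives $\tilde O(\sqrt T)$ regret for AUF. If parameters are shared across alterations, a polynomial bound holds for cliques of any size.
3. **Convex Computation.** With a larger polynomial, a bound can be computed by convex programming alone.
4. **Optimality.** The exponent of $N$ must grow with $c$. For $c=1$, $d\ge N^3$ and large $T$, the optimal total width is $\tilde\Theta(d\sqrt{NT})$, whether or not the graph is known.

## 2 Structural Rehearsal Models

Let $\mathbf x\in\mathbb R^q$ be the context, and let $\mathbf V=(\mathbf Z,\mathbf Y)\in\mathbb R^N$ collect the intermediate and outcome variables. Put $\bar{\mathbf V}=(\mathbf x,\mathbf V)$ and $d=q+N$. An alteration $\xi=(A,\mathbf z)$ sets a subset $A$ of the intermediate variables to $\mathbf z$ and leaves $U=[N]\setminus A$ unaltered.

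A *query* $a=(\mathbf x,\xi)$ ranges over an arbitrary feasible set. A model $M$ assigns to it a law $P_a^M$ of $\mathbf V_U$, with density $f_M(\cdot\mid a)$, and a success probability $p^M(a,\mathcal S)=P_a^M(\mathbf Y\in\mathcal S)$.

A rehearsal graph partitions $\mathbf V$ into bi-directional cliques, which are generated in a topological order. When part of a clique is altered, the altered members become parents of the rest. In [1], each such pattern has its own parameters.

**Definition 1** (Free linear SRM). The cliques have size at most $c$. For each clique $C$ with $F=A\cap C\ne C$,
$$\mathbf V_{C\setminus F}:=B_{C,F}\bar{\mathbf V}+\varepsilon_C,\qquad \varepsilon_C\sim\mathcal N(0,\Sigma_{C,F}).$$
The noises are independent, and $B_{C,F}$ vanishes outside the columns of $F$ and of the parents of $C$.

Tying the parameters by marginalization is suggested in [1, Sec. 4.4]. The next class includes that case, and also allows feedback loops and hidden confounders.

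**Definition 2** (Tied linear SRM). There are $B\in\mathbb R^{N\times d}$ and a covariance $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$. For every feasible query, $\mathbf V_U$ is the unique solution of $\mathbf V_U=(B\bar{\mathbf V}+\varepsilon)_U$, where $\varepsilon\sim\mathcal N(0,\Sigma)$.

A *free class* or *tied class* $\mathcal M$ is any set of such models satisfying the following bounds, for some $R\ge6$:

- coefficients lie in $[-R,R]$;
- noise covariances have eigenvalues in $[1/R,R]$;
- $\mathbb E_M|\bar{\mathbf V}|^2\le R$ for every feasible query.

The class may contain all graphs and all generation orders. We write $\Lambda=\ln(dRT/\delta)$, and $R$ enters our rates only through $\Lambda$.

A prior $\Pi$ on $\mathcal M$ is *thick* at $M$ if, for a constant $C_0$ and all $\eta\in(0,1)$, it gives mass at least $(\eta/dR)^{C_0Nd}$ to the models whose parameters are within $\eta$ of those of $M$ (on the same graph, in the free case). Every class has a prior that is thick at all its members; see Appendix A.1. Implied constants depend only on $c$ and $C_0$.

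## 3 The Certification Problem

The true model is $M^*\in\mathcal M$, with laws $P^*_a$ and success probabilities $p^*$. In round $t$, a query $a_t$ is chosen by an arbitrary rule based on the past. Then $\mathbf V_t$ is drawn from $P^*_{a_t}$. Historical observations count as rounds with $A=\emptyset$. The likelihood, the posterior and the posterior success probability are
$$L_t(M)=\prod_{s<t}f_M(\mathbf V_s\mid a_s),\qquad \mathrm d\Pi_t\propto L_t\,\mathrm d\Pi,\qquad \bar p_t(a,\mathcal S)=\int p^M(a,\mathcal S)\,\mathrm d\Pi_t(M).$$

The bound of [1] is an interval for $\bar p_t$, and it need not cover $p^*$. Take $Y=\theta z+\varepsilon$ with standard normal noise and prior, $z=1$ and $\mathcal S=[0,\infty)$. After one observation $y$, the posterior probability is $\Phi(y/\sqrt6)$, which almost surely differs from $p^*=\Phi(\theta^*)$. The interval shrinks to the former as $n\to\infty$, so its coverage of $p^*$ tends to zero.

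**Definition 3** (Certificate). A *$\delta$-certificate* computes intervals $I_t(a,\mathcal S)$ from the first $t-1$ rounds so that, for every $M^*\in\mathcal M$ and every query rule,
$$\mathbb P\big(p^*(a,\mathcal S)\in I_t(a,\mathcal S)\text{ for all }t,a,\mathcal S\big)\ge1-\delta.$$
Its width is $w_t(a)=\sup_{\mathcal S}|I_t(a,\mathcal S)|$, and we put $w_t=w_t(a_t)$.

A query unlike all earlier ones may require a wide interval. We therefore measure the total width along the queries actually made.

## 4 Certified Rehearsal Learning

### 4.1 The PAC Bound

We keep the models whose posterior-to-prior ratio is not small, a construction due to Robbins [4] and Waudby-Smith and Ramdas [5]:
$$\mathcal C_t=\Big\{M\in\mathcal M: L_t(M)\ge\frac\delta t\int L_t\,\mathrm d\Pi\Big\},$$
$$I_t(a,\mathcal S)=\Big[\inf_{M\in\mathcal C_t}p^M(a,\mathcal S)-\frac\delta t,\ \sup_{M\in\mathcal C_t}p^M(a,\mathcal S)+\frac\delta t\Big].\tag{1}$$

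**Theorem 4.**

(a) *For any class of SRMs with densities, linear or not, and any prior, (1) is a $\delta$-certificate. Each interval also contains $\bar p_t(a,\mathcal S)$.*

(b) *Let $\mathcal M$ be a free class and let $\Pi$ be thick at $M^*$. For every query rule and every $T$, with probability at least $1-\delta$,*
$$\sum_{t\le T}w_t^2=O\big(N^{c+1}d\,(d+N^2)\,\Lambda^2\big).$$

(c) *For a tied class, the same holds with the bound $O\big(\kappa^4N^2d\,(d+N^3)\Lambda^2\big)$.*

Part (a) is a standard martingale argument. The new results are (b) and (c). They imply that the width exceeds $\epsilon$ in only polynomially many rounds, namely $1/\epsilon^2$ times the stated bound.

To compare with [1], fix $t,a,\mathcal S$ and let $\hat p$ be the success frequency in $n$ posterior rehearsals. Part (a) and Hoeffding's inequality give, with probability at least $1-2\delta$,
$$|\hat p-p^*(a,\mathcal S)|\le\sqrt{\ln(2/\delta)/2n}+w_t(a).$$
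So the earlier bound applies to the true probability after it is widened by $w_t$.

Because (1) holds for all alterations at once, it can also guide their selection.

**Corollary 5.** *In the setting of Theorem 4(b), suppose the agent observes $\mathbf x_t$ and picks a feasible alteration that maximizes the upper end of (1) to within $1/t$. With probability at least $1-2\delta$,*
$$\sum_{t\le T}\Big(\sup_\xi p^*((\mathbf x_t,\xi),\mathcal S)-p^*(a_t,\mathcal S)\Big)=O\Big(\Lambda\sqrt{N^{c+1}d(d+N^2)\,T}\Big).$$

### 4.2 Comparing Models with Different Graphs

Two models with a common order can be compared one clique at a time. For different orders we need another method. Let $H^2(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$. For Gaussians $P=\mathcal N(\mu,\Omega)$ and $P'=\mathcal N(\mu',J^{-1})$, define
$$e=\|\Omega^{1/2}J\Omega^{1/2}-I\|_F^2,\qquad \Delta=e+|J^{1/2}(\mu-\mu')|^2,\qquad \tilde\Delta=e+|\Omega^{1/2}J(\mu-\mu')|^2 .$$

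**Lemma 6.** *We have $\min(1,\Delta)/40\le H^2(P,P')\le4\Delta$ and $\mathrm{TV}(P,P')\le3\sqrt\Delta$. The same holds for $\tilde\Delta$.*

The key fact is that one space of polynomial dimension describes these discrepancies for all graphs.

**Proposition 7.** *Fix $M^*$ in a free class. There are a map $\chi:\mathcal M\to\mathbb R^m$, with $m=O(N^c(d+N^2))$, and positive semidefinite matrices $Q_a$ such that*
$$\Delta(P^*_a,P^M_a)=\chi(M)^\top Q_a\,\chi(M)\qquad\text{for all }M\text{ and }a.$$
*The term $e$ alone has such a representation with $m=O(N^{c+2})$. For a tied class, the identity holds up to a factor $\kappa^2$ in either direction, with $m=O(Nd+N^4)$. All entries of $\chi$ and $Q_a$ are at most $(dR)^{O(1)}$.*

A model that fits the past but errs on the present query must therefore enlarge a determinant in dimension $m$. This limits how often it can happen.

### 4.3 A Convex Certificate

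Computing (1) requires a search over graphs. For a free class, this can be avoided. Let $\mathcal I$ be the set of pairs $(C,F)$ with $F\subsetneq C\subseteq[N]$ and $|C|\le c$. Call a pair *active* if $A\cap C=F$. Consider the densities
$$f_K(\mathbf v_U\mid a)\propto\exp\Big(-\frac12\sum_{(C,F)\text{ active}}\bar{\mathbf v}^\top K_{C,F}\,\bar{\mathbf v}\Big),\tag{2}$$
where each $K_{C,F}$ is a symmetric $d\times d$ matrix with zero context block and entries in $[-cR^3,cR^3]$. This family contains the free class, and its log-likelihood is concave in $K$.

Fix a horizon $T$, and let $b=C_1N^{c+1}d\Lambda$ for a sufficiently large constant $C_1$. Given a query $a$ in round $t$, proceed in three stages.

1. Let $\mathcal K$ be the set of $K$ whose precision matrices at $a_1,\dots,a_{t-1},a$ are all $\succeq I/R$. Maximize $\ln L_t$ over $\mathcal K$. Call the maximizer $\hat K$ and its law at $a$ $\hat P_{t,a}$.
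2. Let $\mathcal K'=\{K\in\mathcal K:\ln L_t(K)\ge\ln L_t(\hat K)-b\}$.
3. By its definition, $\tilde\Delta(\hat P_{t,a},P_a^K)=\sum_i g_i(K)^2$ for at most $N^2+N$ affine functions $g_i$. Output
$$\rho_t(a)=\min\Big\{1,\ 3\Big(\sum_i\max_{K\in\mathcal K'}g_i(K)^2\Big)^{1/2}\Big\}.$$

This takes $O(N^2)$ convex programs, each with $O(N^{c+1}d)$ variables and $t$ linear matrix inequalities.

**Theorem 8.** *With probability at least $1-\delta$, we have $\mathrm{TV}(\hat P_{t,a},P^*_a)\le\rho_t(a)$ for all $t\le T$ and all $a$, and*
$$\sum_{t\le T}\rho_t(a_t)^2=O(N^{2c+4}d^2\Lambda^2).$$

One can therefore rehearse under the single Gaussian $\hat P_{t,a}$ and widen the resulting interval by $\rho_t(a)$.

### 4.4 Optimality

**Theorem 9.** *Let $N\ge4c$, $R\ge N+6$, $\delta\le0.1$ and $T\ge N^{c+1}d^2$. There is a feasible set of queries on which every $\delta$-certificate for the full free class satisfies, for some model and query rule,*
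$$\mathbb E\sum_{t\le T}w_t=\Omega\big(d\sqrt{NT}+\sqrt{N^cd\,T}\big).$$
*The first term is necessary even for a known graph with $c=1$.*

For $c=1$, a further test attains the first term. Let $r_j(M)\in\mathbb R^d$ be such that $r_j(M)^\top\bar{\mathbf V}$ is the standardized residual of variable $j$ in $M$. Call round $s$ *quiet* if $H^2(P^M_{a_s},P^{M'}_{a_s})\le1/50$ for all $M,M'\in\mathcal C_s$. Let $\mathcal T_{t,j}$ be the set of quiet rounds before $t$ in which $j$ was unaltered. Put
$$\lambda=1/(dR^3),\qquad X_{t,j}=\lambda I+\sum_{s\in\mathcal T_{t,j}}\mathbf x_s\mathbf x_s^\top.$$
Let $\mathcal C_t'$ consist of the $M\in\bigcap_{s\le t}\mathcal C_s$ such that, for every $j$,
$$\Big\|\sum_{s\in\mathcal T_{t,j}}\mathbf x_s\,r_j(M)^\top\bar{\mathbf V}_s\Big\|^2_{X_{t,j}^{-1}}\le\ln\det(X_{t,j}/\lambda)+2\ln(N/\delta).\tag{3}$$

**Theorem 10.** *In the setting of Theorem 4(b) with $c=1$, the intervals spanned by $\{p^M(a,\mathcal S):M\in\mathcal C'_t\}$ form a $2\delta$-certificate. With probability at least $1-3\delta$, its widths satisfy*
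$$\sum_{t\le T}w_t=O\Big(\big(d\sqrt N+N^2\sqrt d\big)\Lambda\sqrt T+N^2d(d+N^2)\Lambda^2\Big).$$

For $d\ge N^3$ and $T\ge N^3d^2$ this is $\tilde O(d\sqrt{NT})$, which matches the lower bound for a known graph.

### 4.5 Discussion

The dependence on $N$ is not settled in every regime. For $c=1$ and small contexts, the upper and lower bounds on total width differ by a factor of up to $N$, apart from logarithms. For $c>1$ they determine the exponent of $N$ up to an additive constant.

The results require a stable environment and $M^*\in\mathcal M$. A posterior restricted to a few bootstrapped graphs, as in the implementation of [1], may violate the latter condition. The convex certificate avoids this risk because it covers all graphs with cliques of size at most $c$. We have not optimized constants and report no experiments.

## 5 Related Work

The bound in [1] adapts the scenario intervals of Badings et al. [6]. Later work on linear rehearsal learning takes the graph as given [7, 8]. Tao et al. [9] learn a generation order from observational data, and Du et al. [10] bound the error of a nonparametric estimate of a smoothed objective, also from observational data. We know of no earlier bound on the true success probability under adaptive alterations with an unknown graph.

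Causal bandits raise similar questions for expected rewards. Varici et al. [11] treat linear models with a known graph. With an unknown graph, the $\sqrt T$ rates of Yan and Tajer [12] and Feng et al. [13] rely on a lower bound on intervention effects or edge weights. Without it, [13] obtains a $T^{2/3}$ rate for binary linear models. These models differ from ours, so the rates are not directly comparable. Strieder and Drton [14] give confidence intervals for causal effects under graph uncertainty, from observational data with equal noise variances.

Several of our tools are borrowed. Lemma 6 is a variant of known estimates for distances between Gaussians [15]. Lemma 11 is the usual likelihood–Hellinger argument [16]. Lemma 12 combines the splitting argument for eluder dimension [17] with the elliptical potential [18], and the overall scheme follows optimistic maximum likelihood [19]. Order-free linear constraints from interventions appear in [20], and factorizations indexed by interventions in [21]. The Gaussian prior in Theorem 9 follows [22]. Our additions are the representation in Proposition 7, which makes these tools apply to all rehearsal graphs at once, and the resulting upper and lower bounds.

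## 6 Conclusion

The true risk of a decision can be certified without identifying the rehearsal graph. For linear SRMs, the total width is of order $\sqrt T$ up to logarithms and is polynomial in the number of variables. Closing the remaining gap in $N$, and bounding the width for nonlinear mechanisms, are open problems.

## A Proofs

### A.1 Preliminaries

We write "poly" for a quantity at most $(dRT/\delta)^{O(1)}$. We use that $H$ is a metric and that $\mathrm{TV}^2\le2H^2$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

In both classes, $P_a^M$ has density proportional to $\exp(h_a^\top v-v^\top J_av/2)$. The moment bound gives $J_a\succeq I/R$. The entries of $(J_a,h_a)$ are at most poly. On a fixed graph they are poly-Lipschitz in the model parameters, uniformly in $a$, because they are polynomials of bounded degree in the coefficients, the inverse noise covariances and $(\mathbf x,\mathbf z)$. We measure the distance between two models by the largest entrywise difference of $(J_a,h_a)$ over all $a$.

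There are $e^{O(Nd)}$ graphs, each with $O(Nd)$ real parameters in $[-R,R]$. So each class has a $1/\mathrm{poly}$-net of size $e^{O(Nd\Lambda)}$. The same count shows that the mixture, with weights $2^{-k}$, of the uniform laws on $2^{-k}$-nets of the parameters ($k\ge1$) is thick at every member.

**Lemma 11.** *Let $\mathcal P$ be a family of maps $a\mapsto(J_a,h_a)$, with symmetric $J_a$ and entries at most poly, that contains $M^*$. Call a member admissible at $t$ if $J_{a_s}\succeq I/R$ for all $s<t$. There is $\eta=1/\mathrm{poly}$ with the following property. If $\mathcal P$ has an $\eta$-net of size $n_\eta$, then with probability at least $1-\delta$ we have $\sum_{s\le T}|\bar{\mathbf V}_s|^2\le2TR/\delta$, and for all $t\le T$ and all $M$ admissible at $t$:*

(i) $|\ln L_t(M)-\ln L_t(M')|\le1$ *whenever $M'$ is within $\eta$ of $M$;*

(ii) $\displaystyle\sum_{s<t}H^2(P^*_{a_s},P^M_{a_s})\le\ln\frac{L_t(M^*)}{L_t(M)}+2\ln\frac{2n_\eta}\delta+2.$

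*Proof.* The first bound fails with probability at most $\delta/2$, by Markov's inequality.

Consider the convex region where $J\succeq I/(2R)$ and the entries of $(J,h)$ are at most poly. There, the gradient of the log-density in $(J,h)$ is the centered sufficient statistic, whose norm is at most $\mathrm{poly}\cdot(1+|v|^2)$. For small enough $\eta=1/\mathrm{poly}$, every $M'$ within $\eta$ of an admissible $M$ lies in this region at $a_1,\dots,a_{t-1}$. This gives (i). Since $H^2\le\mathrm{KL}\le\mathrm{poly}\cdot\eta$, it also gives $\sum_{s<t}H^2(P^M_{a_s},P^{M'}_{a_s})\le1/2$.

For a net point $M'$, the product
$$\prod_{s<t}\frac{\sqrt{f_{M'}(\mathbf V_s\mid a_s)/f_{M^*}(\mathbf V_s\mid a_s)}}{1-H^2(P^*_{a_s},P^{M'}_{a_s})}$$
is a nonnegative martingale. Here a factor is set to $1$ when the precision of $M'$ at $a_s$ is not positive definite. With probability at least $1-\delta/2$, all these products stay below $2n_\eta/\delta$.

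Take the net point $M'$ nearest to an admissible $M$. Using $-\ln(1-H^2)\ge H^2$, we get
$$\sum_{s<t}H^2(P^*_{a_s},P^{M'}_{a_s})\le\frac12\ln\frac{L_t(M^*)}{L_t(M')}+\ln\frac{2n_\eta}\delta .$$
Now (ii) follows from (i) and $H^2(P^*,P^M)\le2H^2(P^*,P^{M'})+2H^2(P^{M'},P^M)$. ∎

**Lemma 12.** *Let $Q_1,\dots,Q_T$ be positive semidefinite $m\times m$ matrices and let $\chi_1,\dots,\chi_T\in\mathbb R^m$, with $\|Q_s\|\le E$ and $|\chi_t|^2\le E$. Put $\phi_s(\chi)=\min(1,\chi^\top Q_s\chi)$. If $\beta>0$ and $\sum_{s<t}\phi_s(\chi_t)\le\beta$ for every $t$, then*
$$\sum_{t\le T}\phi_t(\chi_t)\le\lceil2\beta\rceil\,m\log_2(1+2TE^2).$$

*Proof.* Distribute the rounds in order among $\lceil2\beta\rceil$ buckets. Each bucket carries the matrix $\Gamma=I/(2E)+\sum_sQ_s$, summed over its rounds.

When round $t$ arrives, some bucket has $\sum_s\phi_s(\chi_t)\le1/2$. No term of this sum is truncated, so $\chi_t^\top\Gamma\chi_t\le1$. Hence $\Gamma^{-1/2}Q_t\Gamma^{-1/2}$ has an eigenvalue at least $\phi_t(\chi_t)$. Putting $t$ in that bucket multiplies $\det\Gamma$ by at least $1+\phi_t(\chi_t)\ge2^{\phi_t(\chi_t)}$. Over all rounds, each bucket's determinant grows by a factor of at most $(1+2TE^2)^m$. ∎

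### A.2 Proof of Lemma 6

All quantities are invariant under affine bijections. So assume $P=\mathcal N(0,I)$ and $J=\mathrm{diag}(\lambda_i)$, and put $h=J\mu'$. Gaussian integration gives $H^2=1-\exp(-y)$, where
$$y=\sum_i\Big[\frac14\ln\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)+\frac{h_i^2}{4\lambda_i(1+\lambda_i)}\Big].$$
Also $e=\sum_i(\lambda_i-1)^2$, $\Delta=e+\sum_ih_i^2/\lambda_i$ and $\tilde\Delta=e+\sum_ih_i^2$.

Suppose all $\lambda_i\in[1/2,2]$. The logarithmic term then lies between $(\lambda_i-1)^2/36$ and $(\lambda_i-1)^2/8$. The ratio of the other term to $h_i^2/\lambda_i$, or to $h_i^2$, lies in $[1/24,1/3]$. So $\Delta/36\le y\le\Delta/3$, and likewise for $\tilde\Delta$.

Otherwise $e\ge1/4$ and $y\ge\frac14\ln\frac98\ge1/36$.

In both cases $H^2\le4\Delta$ and $y\ge\min(1,\Delta)/36$, and the same holds for $\tilde\Delta$. The lower bound follows because $1-\exp(-y)\ge0.9y$ on $[0,1/36]$. Finally, $\mathrm{TV}^2\le2H^2\le8\Delta$.  ∎

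### A.3 Proof of Proposition 7

Let $\bar\mu$ and $\bar\Omega$ be the mean and covariance of $\bar{\mathbf V}$ under $M^*$ at $a$, and let $\Omega=\bar\Omega_{UU}$. These do not depend on $M$.

*Free class.* For $(C,F)\in\mathcal I$, define the $|C\setminus F|\times d$ matrix $W_{C,F}$ by
$$W_{C,F}\bar{\mathbf v}=\Sigma_{C,F}^{-1/2}\big(\mathbf v_{C\setminus F}-B_{C,F}\bar{\mathbf v}\big)$$
if $C$ is one of the cliques in the partition of $M$, and by $W_{C,F}=0$ otherwise. Multiplying the conditional densities of the cliques gives
$$f_M(\mathbf v_U\mid a)\propto\exp\Big(-\frac12\sum_{\rm active}|W_{C,F}\bar{\mathbf v}|^2\Big),\qquad J_a=\sum_{\rm active}(W_{C,F}^\top W_{C,F})_{UU}.\tag{4}$$
The set of active pairs depends only on $a$, and the generation order does not appear in (4).

Let $\bar\mu'$ be the mean of $\bar{\mathbf V}$ under $M$. Every active $W_{C,F}$ annihilates $\bar\mu'$, and $\bar\mu-\bar\mu'$ is supported on $U$. Therefore
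$$\Delta(P_a^*,P_a^M)=\|\Omega^{1/2}J_a\Omega^{1/2}-I\|_F^2+\sum_{\rm active}|W_{C,F}\bar\mu|^2.\tag{5}$$

Let $\chi(M)$ list the constant $1$, the matrices $W_{C,F}$, and the $N\times N$ non-context blocks of $W_{C,F}^\top W_{C,F}$, for all $(C,F)\in\mathcal I$. Then (5) is the squared norm of a linear function of $\chi(M)$, whose coefficients depend only on $a$ and $M^*$. The first term uses only the constant and the $N\times N$ blocks. Since $|\mathcal I|=O(N^c)$, the dimensions are as stated.

*Tied class.* Write $W\bar{\mathbf v}=\mathbf v-B\bar{\mathbf v}$. The vector $\Sigma_{UU}^{-1/2}(W\bar{\mathbf V})_U$ is an affine bijection of $\mathbf V_U$ and is standard normal under $M$. Computing $\Delta$ in these coordinates gives
$$\Delta=\big\|\Sigma_{UU}^{-1/2}(W\bar\Omega W^\top-\Sigma)_{UU}\Sigma_{UU}^{-1/2}\big\|_F^2+\big|\Sigma_{UU}^{-1/2}(W\bar\mu)_U\big|^2 .$$
This is within a factor $\kappa^2$ of
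$$\|(W\bar\Omega W^\top-\Sigma)_{UU}\|_F^2+|(W\bar\mu)_U|^2.$$
The matrix $\bar\Omega$ vanishes on the context coordinates. So the last expression is the squared norm of a linear function of $\chi(M)=(W,\,W_0\otimes W_0,\,\Sigma)$, where $W_0$ is the $N\times N$ non-context block of $W$.

In both cases, the size bounds follow from the bounds that define the class. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

(a) The ratio $\int L_t\,\mathrm d\Pi/L_t(M^*)$ is a nonnegative supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta$ we have $M^*\in\mathcal C_t$ for all $t$. This gives coverage for all $t,a,\mathcal S$.

Outside $\mathcal C_t$ we have $\mathrm d\Pi_t/\mathrm d\Pi<\delta/t$. Thus $\Pi_t(\mathcal C_t)\ge1-\delta/t$, and $\bar p_t$ lies in (1).

(b) Work on the event of Lemma 11 for $\mathcal P=\mathcal M$. Thickness and part (i), applied at $M^*$, give
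$$\int L_t\,\mathrm d\Pi\ge e^{-O(Nd\Lambda)}L_t(M^*).$$
By part (ii), every $M\in\mathcal C_t$ with $t\le T$ then satisfies
$$\sum_{s<t}H^2(P^*_{a_s},P^M_{a_s})\le\beta,\qquad\text{where }\beta=O(Nd\Lambda).\tag{6}$$

Let $\gamma_t=\sup_{M\in\mathcal C_t}H^2(P^*_{a_t},P^M_{a_t})$. Choose $M_t\in\mathcal C_t$ attaining at least half of this supremum. By Lemma 6, Proposition 7 and (6), the hypothesis of Lemma 12 holds for $\chi(M_t)$ and $Q_{a_t}$ with bound $40\beta$. Also $\gamma_t\le8\phi_t(\chi(M_t))$. Hence
$$\sum_{t\le T}\gamma_t=O(\beta m\Lambda)=O\big(N^{c+1}d(d+N^2)\Lambda^2\big).\tag{7}$$
Since $w_t\le2\sqrt{2\gamma_t}+2\delta/t$, the claim follows.

(c) The proof of (6) is unchanged. Lemma 12 now applies with bound $40\kappa^2\beta$, and $\gamma_t\le8\kappa^2\phi_t(\chi(M_t))$. So $\sum_t\gamma_t=O(\kappa^4\beta m\Lambda)$ with $m=O(Nd+N^4)$. ∎

For Corollary 5, work on the coverage event. The best success probability in round $t$ is at most the upper end of $I_t(a_t,\mathcal S)$ plus $1/t$. The chosen alteration has success probability at least the lower end. So the regret is at most $\sum_t(w_t+1/t)$, and Cauchy–Schwarz with (b) completes the proof. ∎

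### A.5 Proof of Theorem 8

By (4), the truth is given in (2) by $K^*_{C,F}=W_{C,F}^\top W_{C,F}$ with the context block set to zero. That block affects only the normalization. The entries are at most $cR^3$, and $K^*\in\mathcal K$ for every $t$ and $a$.

The family (2) has $m'=O(N^{c+1}d)$ parameters. Apply Lemma 11 with $\ln n_\eta=O(m'\Lambda)$, and choose $C_1$ so that $b\ge2\ln(2n_\eta/\delta)+2$. The left side of (ii) is nonnegative, so $\ln L_t(\hat K)\le\ln L_t(K^*)+b$. Thus $K^*\in\mathcal K'$ for all $t\le T$ and all $a$. Lemma 6 now gives $\mathrm{TV}(\hat P_{t,a},P_a^*)\le\rho_t(a)$.

For the width, take $a=a_t$. Lemma 6 and the triangle inequality, with $\hat K\in\mathcal K'$, give
$$\rho_t(a)^2\le9(N^2+N)\max_{K\in\mathcal K'}\min\{1,\tilde\Delta(\hat P_{t,a},P^K_a)\}\le O(N^2)\max_{K\in\mathcal K'}H^2(P^*_a,P^K_a).$$
Since $L_t(\hat K)\ge L_t(K^*)$, part (ii) of Lemma 11 gives $\sum_{s<t}H^2(P^*_{a_s},P^K_{a_s})\le2b$ for all $K\in\mathcal K'$.

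The pair $(J_a,h_a)$ is linear in $K$, and $J(\mu-\mu')=J\mu-h$. So $\tilde\Delta(P_a^*,P_a^K)$ is a positive semidefinite quadratic form in $(1,K)$, with entries at most poly. Applying Lemma 12 as in (7) yields $\sum_t\rho_t(a_t)^2=O(N^2\,b\,m'\Lambda)$, which is the stated bound. ∎

### A.6 Proof of Theorem 9

Let $k=\lfloor N/4\rfloor$. The intermediate variables are $k$ *mediators* $Z_1,\dots,Z_k$, $k$ *switches*, and $N-2k-1$ others. The others and the context together form an input vector $u$ of dimension $d'=d-2k-1\ge d/4$. All noises are standard normal, the switches are pure noise, and
$$Z_j=\theta_j^\top u+\varepsilon_j,\qquad Y=\sum_jZ_j+\varepsilon_Y,\qquad\mathcal S=[0,\infty).$$

A feasible query $(j,F,u)$ fixes the input to $u$, with $|u|\le1$. It sets to zero all mediators except $Z_j$, and a set $F$ of $c-1$ switches. Its success probability is $\Phi(\theta_j^\top u/\sqrt2)$. The model is in the class if all $|\theta_j|\le1$. The function $y\mapsto\Phi(y/\sqrt2)$ has slope at least $1/5$ on $[-1,1]$.

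*First term.* Let $n=\lceil T/k\rceil$ and draw the $\theta_j$ independently from $\mathcal N(0,(d'/n)I)$. By Markov's inequality, all $|\theta_j|\le1$ with probability at least $1-kd'^2/n\ge15/16$.

Fix $F$ and cycle through $j$. Fix also a countable dense subset of the unit ball. In each round, choose $u$ from it so that its interval has at least half the supremal length over that subset. Let $\Theta_t$ be the set of $\vartheta$ in the unit ball such that $\Phi(\vartheta^\top u/\sqrt2)\in I_t((j,F,u),\mathcal S)$ for every $u$ in the subset.

The slope bound gives $\operatorname{diam}\Theta_t\le10w_t$. With probability at least $0.9\cdot15/16>0.84$, all $|\theta_i|\le1$ and $\theta_j\in\Theta_t$.

Given the past, $\theta_j$ is Gaussian with precision $(n/d')I+\sum uu^\top$, summed over at most $n$ rounds. This matrix has trace at most $2n$. So the posterior variance is at least $d'/(4n)$ in $\ell=\lceil d'/2\rceil$ eigendirections.

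By Anderson's inequality, a Gaussian gives no ball more mass than the ball of equal radius at its mean. Hence a set of diameter at most $d'/(30\sqrt n)$ has posterior mass at most
$$\mathbb P(\chi^2_\ell\le\ell/100)\le(e/100)^{\ell/2}<0.17,$$
where the first inequality is the Chernoff bound.

Thus, in each round, with probability at least $2/3$ the model is in the class and $w_t>d'/(300\sqrt n)$. Summing over $t$ and averaging over the prior gives a model in the class with $\mathbb E\sum_tw_t=\Omega(d\sqrt{NT})$. All these models share one directed graph.

*Second term.* Let $M_0$ have all $\theta_j=0$. Cycle through the queries $(j,F,u)$ in which $u$ is a coordinate vector. Their number is $n_0=k\binom k{c-1}d'=\Omega(N^cd)$, and $n_0\le T$. Each is made at most $n=\lceil T/n_0\rceil$ times.

For such a query, with $u$ the $i$-th coordinate vector, define an alternative model in which $\{Z_j\}\cup F$ is a clique and input $i$ is its parent. All its mechanisms agree with $M_0$, with one exception: when exactly $F$ is altered in that clique, $Z_j=u_i/(2\sqrt n)+\varepsilon_j$.

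Among the queries in the cycle, this model differs from $M_0$ at that query only. The KL divergence between the two laws of the whole history is therefore at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

So under $M_0$, each round's interval contains both $1/2$ and $\Phi(1/\sqrt{8n})$ with probability at least $1-2\delta-1/4>1/2$. This gives $\mathbb E\sum_tw_t\ge T/(20\sqrt n)=\Omega(\sqrt{N^cdT})$.

Taking whichever construction gives the larger bound proves the theorem. ∎

### A.7 Proof of Theorem 10

We use [18, Thm. 1]. If $\mathbf x_s$ is predictable and $\zeta_s$ is conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}\mathbf x_s\zeta_s\Big\|^2_{X_t^{-1}}\le\sigma^2\big(\ln\det(X_t/\lambda)+2\ln(1/\delta)\big),\qquad X_t=\lambda I+\sum_{s<t}\mathbf x_s\mathbf x_s^\top.\tag{8}$$

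Whether a round is quiet is known before its outcome, and the true residuals are standard normal. By (8) and a union bound over $j$, the model $M^*$ passes all the tests (3) with probability at least $1-\delta$. Together with Theorem 4(a), this proves coverage.

For the width, work on the event of Lemma 11 and the event that $M^*\in\mathcal C_s$ for all $s$.

*Rounds that are not quiet.* Each has $\gamma_t\ge1/200$, by the triangle inequality. By (7) there are $O(N^2d(d+N^2)\Lambda^2)$ of them, and each has width at most $1$.

*Quiet rounds.* For $M\in\mathcal C_t'$ and quiet $s\le t$, Lemma 6 gives
$$\Delta(P^*_{a_s},P^M_{a_s})\le40H^2(P^*_{a_s},P^M_{a_s})\le1.\tag{9}$$
Also $w_t^2\le36\sup_{M\in\mathcal C'_t}\Delta(P^*_{a_t},P^M_{a_t})$. We bound the two terms of (5) separately.

By (6), Lemma 12 and the representation of $e$ in Proposition 7, the first term contributes $O(\beta N^3\Lambda)=O(N^4d\Lambda^2)$ in total.

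The second term is $\sum_{j\in U}(r_j(M)^\top\bar\mu_t)^2$, where $\bar\mu_t$ is the true mean of $\bar{\mathbf V}_t$ at $a_t$. Fix $j$. Write $r=r_j(M)$ and $X=X_{t,j}$, and note that $\lambda|r|^2\le1$. Sums over $s$ below range over $\mathcal T_{t,j}$.

We first show that, with probability at least $1-\delta$, for all $t\le T$, $j$ and $M\in\mathcal C_t'$,
$$\Big\|\sum_s\mathbf x_s\,r^\top(\bar{\mathbf V}_s-\bar\mu_s)\Big\|^2_{X^{-1}}=O(d\Lambda).\tag{10}$$
By (9), the true covariance of the standardized residuals of $M$ has eigenvalues at most $2$. So $r^\top\bar{\mathbf V}_s$ has conditional variance at most $2$.

The left side of (10) involves only the $N$ non-context coordinates of $r$. Take a $1/\mathrm{poly}$-net of these, of size $e^{O(N\Lambda)}$. For each net point $r'$ and each $j$, apply (8) to $\zeta_s=r'^\top(\bar{\mathbf V}_s-\bar\mu_s)$, replaced by $0$ whenever its conditional variance exceeds $3$. A union bound gives $O(d\Lambda)$ for all of them. For the net point nearest to $r$, no replacement occurs. The approximation error is at most $1$, because $X\succeq\lambda I$ and the data are at most poly. This proves (10).

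Let $\Gamma=\lambda I+\sum_s\bar\mu_s\bar\mu_s^\top$. Its context block is $X$. Write $(\Gamma r)_{\mathbf x}$ for the context coordinates of $\Gamma r$. Then (3) and (10) give the first bound below, and (5), (6) and (9) give the second:
$$\|(\Gamma r)_{\mathbf x}\|^2_{X^{-1}}=O(d\Lambda),\qquad r^\top\Gamma r\le1+40\beta.$$

By block inversion, $\Gamma'=\Gamma^{-1}-\mathrm{diag}(X^{-1},0)$ satisfies $0\preceq\Gamma'\preceq\Gamma^{-1}$. Put
$$\ell_t=\bar\mu_t^\top\Gamma^{-1}\bar\mu_t,\qquad\ell'_t=\mathbf x_t^\top X^{-1}\mathbf x_t\le\ell_t.$$
We have $r^\top\bar\mu_t=(\Gamma r)_{\mathbf x}^\top X^{-1}\mathbf x_t+(\Gamma r)^\top\Gamma'\bar\mu_t$. Cauchy–Schwarz on each summand gives
$$(r^\top\bar\mu_t)^2\le O(d\Lambda)\,\ell'_t+O(\beta)\,(\ell_t-\ell_t').\tag{11}$$

Now sum over the quiet rounds in which $j$ is unaltered. By the matrix determinant lemma,
$$\sum_t\ln(1+\ell_t)=O(d\Lambda),\qquad\sum_t\ln\frac{1+\ell_t}{1+\ell'_t}=O(N\Lambda).$$
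The second sum is the log-determinant of the $N\times N$ Schur complement of $X/\lambda$ in $\Gamma/\lambda$ at the end.

At most $O(d\Lambda)$ rounds have $\ell_t>1$, and by (9) each contributes at most $1$. In the other rounds,
$$\ell_t'\le2\ln(1+\ell_t),\qquad\ell_t-\ell'_t\le2\ln\frac{1+\ell_t}{1+\ell'_t}.$$
By (11), variable $j$ therefore contributes $O((d^2+N^2d)\Lambda^2)$.

Summing over $j$ and adding the first term of (5), we obtain
$$\sum_{t\text{ quiet}}w_t^2=O\big((Nd^2+N^4d)\Lambda^2\big).$$
Cauchy–Schwarz, together with the count of rounds that are not quiet, completes the proof. ∎
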